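# Minimax Estimation of Local Association in Large Two-way Contingency Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Two categorical variables with $r$ and $c$ levels are observed together with a covariate $X\in[0,1]^d$. We determine the minimax risk for estimating their log odds ratios at $X=x_0$, up to constant factors and uniformly in $r$, $c$ and $n\ge rc$. We assume that the cell probabilities are of order $1/(rc)$ with $s$-smooth logarithms, and that the log odds ratios are $\gamma$-smooth with $\gamma\ge s$. The design density is unknown, bounded above and below, and $(s-1)$-smooth if $s>1$.

The sample size needed for a given accuracy is the usual nonparametric one, plus a cost for removing confounding by $X$. This cost is proportional to $rc$ if an odds ratio is estimated from its own four cells, and to $\sqrt{rc}$ if the rest of the table may be used. It is proportional to only $\sqrt{r+c}$ if all the odds ratios are estimated together in mean square. No rank or sparsity assumption is made. The gain arises because the confounding left after matching on $X$ always has small nuclear norm. For continuous responses whose log odds ratio function has Hölder index at most one in the responses, we obtain the minimax rate up to logarithms.

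## 1 Introduction

Let $R\in\{1,\dots,r\}$ and $S\in\{1,\dots,c\}$ be the row and column variables of a contingency table, and let $X$ be a vector of continuous covariates. Write $p_{ij}(x)=P(R=i,S=j\mid X=x)$. The association between $R$ and $S$ at $X=x$ is described by the pointwise odds ratios

$$OR_{ii',jj'}(x)=\frac{p_{ij}(x)\,p_{i'j'}(x)}{p_{ij'}(x)\,p_{i'j}(x)}.\tag{1}$$

Hui and Geenens (2012) estimate (1) for $r=c=2$ by kernel regression in each cell, with an amendment of Haldane's type. They note that a general table gives rise to a set of such ratios, and that their estimator suffers when $X$ has many components. These remarks raise two questions. How accurately can the whole set be estimated? Is anything lost by treating it one $2\times2$ subtable at a time?

The main obstacle is confounding. Pooling observations with different values of $X$ mixes tables with different margins, and this creates association by itself. The classical remedy is to stratify finely and combine the strata as in Mantel and Haenszel (1959). Recent proposals include multiscale stratification for testing (Kang, Mao and Ma, 2026) and orthogonal learners of a $2\times2$ conditional odds ratio (Ge and Díaz, 2026).

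The limits of such remedies have been studied for scalar targets. Robins et al. (2008) showed that rare, very close pairs of observations are valuable when nuisance functions are rough. The resulting minimax rates are known for variance functions (Shen et al., 2020) and conditional treatment effects (Kennedy et al., 2024). Aronow and Lopatto (2026) and Hou and Li (2026) found the exponents when the design density has no smoothness, and the latter also settled the uniform design. These results do not describe a target whose dimension grows.

In this paper we find the exact dependence of the minimax risk on the size of the table. For fixed $r$ and $c$, our rate is the one familiar from treatment effects. When the table grows, it splits into three. Using only the four cells of an odds ratio can lose a power of $n$, and the whole table can be polynomially easier, on average, than any prescribed entry.

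The optimal estimator combines Mantel–Haenszel statistics over a range of matching distances and shrinks the singular values of their differences. Spectral corrections for confounding are usually justified by a latent factor model (Chandrasekaran, Parrilo and Willsky, 2012; Ćevid, Bühlmann and Meinshausen, 2020). Here every row and every column has its own unknown function of $X$, and the spectral structure comes from the form of the odds ratio.

## 2 The pointwise odds ratios of an $r\times c$ table

Let $r,c\ge2$. There is a unique decomposition

$$\log\{rc\,p_{ij}(x)\}=a_i(x)+b_j(x)+\theta_{ij}(x)\tag{2}$$

in which $\sum_jb_j=0$ and $\Theta=(\theta_{ij})$ is *doubly centred*, meaning that its rows and columns sum to zero. Then $\log OR_{ii',jj'}=\theta_{ij}+\theta_{i'j'}-\theta_{ij'}-\theta_{i'j}$.

For an $r\times c$ matrix, let $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ be the Frobenius, operator and nuclear norms, **each divided by $\sqrt{rc}$**. The average of $(\log OR_{ii',jj'})^2$ over all four indices is $4\|\Theta\|^2$. Thus $\|\cdot\|$ measures root mean square error over all log odds ratios.

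For $t>0$, let $|g|_t$ be the Hölder norm on $[0,1]^d$. It is the maximum of the supremum norms of the derivatives of orders $0,\dots,\lceil t\rceil-1$ and of the $(t-\lceil t\rceil+1)$-Hölder constants of the highest ones. Fix $d\ge1$, $s>0$, $\gamma\in[s,\infty]$, $L>1$ and $x_0\in[0,1]^d$.

**Assumption 2.1.** We observe $n$ independent copies of $(X,R,S)$. The density $f$ of $X$ satisfies $1/L\le f\le L$ on $[0,1]^d$. If $s>1$, then also $|f|_{s-1}\le L$.

**Assumption 2.2.** For all $i,j$, we have $|\log(rc\,p_{ij})|_s\le L$ and $|\theta_{ij}|_\gamma\le L$. For $\gamma=\infty$, the second condition means that $\theta_{ij}$ is a constant in $[-L,L]$.

Taking suprema over all distributions that satisfy these assumptions, define

$$\mathcal R_{\rm tab}^2=\inf_{\widehat\Theta}\sup E\|\widehat\Theta-\Theta(x_0)\|^2,\qquad \mathcal R_{\rm one}^2=\inf_{\widehat\psi}\sup E\{\widehat\psi-\log OR_{12,12}(x_0)\}^2 .$$

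Define $\mathcal R_{\rm sub}$ like $\mathcal R_{\rm one}$, but allow $\widehat\psi$ to use only the observations with $R,S\in\{1,2\}$. The kernel plug-in estimator of (1) is of this kind. Finally, put

$$D=2+\frac d\gamma,\qquad D'=D+\frac d{2s},\qquad \varepsilon_0=\Big(\frac{rc}{n}\Big)^{1/D}.$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, for all $r,c\ge2$ and $n\ge rc$,*

$$\mathcal R_{\rm tab}\asymp\varepsilon_0\vee\Big(\frac{r+c}{n^2}\Big)^{1/D'},\qquad 
\mathcal R_{\rm one}\asymp\varepsilon_0\vee\Big(\frac{rc}{n^2}\Big)^{1/D'},\qquad 
\mathcal R_{\rm sub}\asymp\varepsilon_0\vee\Big(\frac{r^2c^2}{n^2}\Big)^{1/D'}.$$

*The constants depend only on $(d,s,\gamma,L)$. The lower bounds hold even if $X$ is known to be uniform.*

The term $\varepsilon_0$ is the ordinary rate for a $\gamma$-smooth function with $n/(rc)$ observations. The second term is the price of confounding. In a $k\times k$ table, a small error $\varepsilon$ requires sample sizes of the following orders.

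| Problem | Sample size |
|---|---|
| One odds ratio, from its four cells | $k^2\varepsilon^{-D}+k^{2}\,\varepsilon^{-D'/2}$ |
| One odds ratio, from the whole table | $k^2\varepsilon^{-D}+k\,\varepsilon^{-D'/2}$ |
| All odds ratios, in mean square | $k^2\varepsilon^{-D}+\sqrt k\,\varepsilon^{-D'/2}$ |

For example, take $d=10$, $s=1$, $\gamma=\infty$ and $k\asymp n^{1/8}$. The three risks are then of orders $n^{-12/56}$, $n^{-14/56}$ and $n^{-15/56}$.

## 3 An amended estimator for $\Theta(x_0)$

### 3.1 Motivation

Reweighting cell $(i,j)$ by $e^{-\theta_{ij}(x)}$ makes $R$ and $S$ independent given $X=x$. This fact also underlies semiparametric odds ratio models (Chen, 2007; Tchetgen Tchetgen, Robins and Rotnitzky, 2010). Take two observations with covariates $x$ and $x'$, and let $e_i$ denote a coordinate vector. After reweighting, the matrix

$$(e_R-e_{R'})(e_S-e_{S'})^\top$$

has an expectation of rank at most one. It is proportional to the change in the row margin between $x$ and $x'$, times the change in the column margin.

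An average of such matrices may have full rank, but its nuclear norm stays small. It therefore has few large singular values. The scarce, very close pairs are needed only to correct these few directions, and the more numerous, looser pairs suffice for the rest.

### 3.2 Matched pairs at one distance

Let $\Lambda=r+c$ when the target is the whole table, and $\Lambda=rc$ when it is one odds ratio. Set

$$\varepsilon=\varepsilon_0\vee(\Lambda/n^2)^{1/D'},\qquad h=\varepsilon^{1/\gamma},\qquad \eta=rc/n,\qquad \omega=\eta^{\kappa_0}.$$

The small constant $\kappa_0$ and the large constants $J,C_0,C_1$ below depend only on $(d,s,\gamma,L)$. Split the sample into $J+1$ equal parts, discarding any remainder.

**Pilot.** Partition $[0,1]^d$ into $\lceil\eta^{-1/(2d)}\rceil^d$ equal cubes. Using the first part of the sample, form the table of counts in the cube containing $x$, and put $\widehat p_{ij}(x)=(n_{ij}+1/2)/(n_{++}+rc/2)$. Truncate $\log\{rc\,\widehat p_{ij}(x)\}$ to $[-L,L]$. Decomposing it as in (2) gives $\widehat a_i(x)$, $\widehat b_j(x)$ and $\widehat\theta_{ij}(x)$.

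We work with matrix polynomials

$$T(x)=\sum_{|\nu|\le q}T_\nu\{(x-x_0)/h\}^\nu,$$

where $q=\lceil\gamma\rceil-1$, or $q=0$ if $\gamma=\infty$. To *trim* $T$, clip the entries of $T_0$ to the intervals $\widehat\theta_{ij}(x_0)\pm\omega$ and clip the entries of the other coefficients to $[-\omega,\omega]$. Then doubly centre every coefficient. The initial polynomial is the constant $(\widehat\theta_{ij}(x_0))$.

**Distances and windows.** Let $\delta_0=\min(\varepsilon^{1/(2s)},n^{-1/d})$ and $\delta_l=2^l\delta_0$. Let $\ell$ be the largest $l$ with $\delta_l\le n^{-1/d}$. Put

$$h_l=h(1+l)^{-\kappa}\ \ (l<\ell),\qquad h_\ell=h,\qquad N_l=n^2h_l^d\delta_l^d,$$

where $\kappa=2/(\gamma-q)$, or $\kappa=0$ if $\gamma=\infty$.

**Update.** Suppose a trimmed polynomial $\widetilde T$ is given. From an unused part of the sample, draw a Poisson number of observations with mean $n_0$, equal to half the size of the part. If the part is exhausted, stop and report zero.

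For each $l$, choose a cube of side $h_l$ in $[0,1]^d$ containing $x_0$. Divide it into $\lceil h_l/\delta_l\rceil^d$ equal cubes $B$, with centres $x_B$. Let $K_B$ be the kernel of the orthogonal projection $\Pi$ onto polynomials of degree at most $3(\lceil s\rceil-1)$, under the uniform probability on $B$. By scaling, $K_B$ is bounded by a constant. It equals 1 when $s\le1$.

Call $B$ *matched* if it contains exactly two observations, $(X,R,S)$ and $(X',R',S')$. For a matched cube define

$$Y_B=\frac{rc}{2}\,K_B(X,X')\,W_{RS}(X)\,W_{R'S'}(X')\,(e_R-e_{R'})(e_S-e_{S'})^\top,\tag{3}$$

where $W_{ij}(x)=\exp\{-\widehat a_i(x_B)-\widehat b_j(x_B)-\widetilde T_{ij}(x)\}$.

Let $U(x)$ be the vector of monomials $\{(x-x_0)/h_l\}^\nu$ with $|\nu|\le q$. Summing over matched cubes, put

$$\widehat\Gamma=N_l^{-1}\sum_BK_B(X,X')U(x_B)U(x_B)^\top,\qquad \widehat V=N_l^{-1}\sum_BU(x_B)\,Y_B .$$

Here $\widehat V$ is a vector whose components are $r\times c$ matrices. Let $\widehat H=\widehat\Gamma^{-1}$ if the least eigenvalue of $\widehat\Gamma$ is at least $1/C_0$, and $\widehat H=0$ otherwise. The update at distance $\delta_l$ is

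$$T^{(l)}(x)=\widetilde T(x)+U(x)^\top\widehat H\widehat V.\tag{4}$$

### 3.3 Choosing the amendment

For one odds ratio we take $T=T^{(0)}$. For the whole table we start from $T^{(\ell)}$, which is based on the loosest pairs, and amend each coefficient:

$$T_\nu=T_\nu^{(\ell)}+\sum_{l=1}^{\ell}\operatorname{Proj}_l\big(T_\nu^{(l-1)}-T_\nu^{(l)}\big).\tag{5}$$

Here $\operatorname{Proj}_l$ is the Frobenius projection onto

$$\{M:\|M\|_*\le\varrho_l\},\qquad \varrho_l=C_1(1+l)^{\kappa q}\delta_l^{2s}.$$

It is computed by soft thresholding singular values. Without the projections, (5) would telescope to $T^{(0)}$.

In either case, trim $T$ and use it as the next $\widetilde T$. After $J$ updates, report $\widehat\Theta=\widetilde T(x_0)$, or the required contrast of its entries. Appendix A shows that these estimators attain the first two rates of Theorem 2.1.

## 4 Continuous responses

Since Theorem 2.1 is uniform in the size of the table, its proof also covers continuous $R,S\in[0,1]$. Write their conditional density as

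$$\log p(y,z\mid x)=a(y,x)+b(z,x)+\theta(y,z,x),$$

where $\int b\,dz=0$ and $\theta$ integrates to zero in each of $y$ and $z$.

**Theorem 4.1.** *Let Assumption 2.1 hold and let $0<\beta\le1$. Consider all distributions such that $|\log p(y,z\mid\cdot)|_s\le L$ and $|\theta(y,z,\cdot)|_\gamma\le L$ for every $(y,z)$, and such that $\theta(\cdot,\cdot,x)$ has $\beta$-Hölder constant at most $L$ for every $x$. Put*

$$\varepsilon_n=n^{-1/(D+2/\beta)}\vee n^{-2/(D'+1/\beta)}.$$

*For large $n$, the minimax root mean integrated squared error for $\theta(\cdot,\cdot,x_0)$ lies between $\varepsilon_n/C$ and $C\varepsilon_n(\log n)^C$, where $C$ depends only on $(d,s,\gamma,\beta,L)$.*

No smoothness of $a$ in $y$, or of $b$ in $z$, is required. The first term counts both response dimensions, through $2/\beta$. The confounding term counts only one.

## 5 Concluding remarks

Without covariates, the sample odds ratio of four cells makes no use of the rest of the table. With a continuous confounder and rough margins, the other cells carry information about those margins, and ignoring them costs a power of the table size. Estimating all the odds ratios jointly gains a further power.

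Our results are theoretical and have three limitations. The cell probabilities must be comparable. The tuning uses the smoothness indices and $L$. For $s>1$ we assume some smoothness of $f$, and the scalar results of Aronow and Lopatto (2026) and Hou and Li (2026) suggest that the rates change without it.

## Appendix A: Proofs

Constants depend only on the fixed model parameters. In the upper bounds we may assume that $\eta$ is smaller than any given constant, since otherwise the estimator zero suffices. We may also ignore exhaustion of a part of the sample. That event has exponentially small probability in $n$, and the estimator is bounded.

For use in Theorem 4.1, we prove the upper bounds in a slightly larger model. The right side of (2) may contain an additional term, bounded in absolute value by a number $\bar e\lesssim\varepsilon$. We retain the centring conditions and the bounds

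$$|a_i|_s,\ |b_j|_s\lesssim1,\qquad |\theta_{ij}|_\gamma\le L,\qquad \sup_x|\log\{rc\,p_{ij}(x)\}|\le L.$$

For Theorem 2.1, $\bar e=0$.

The definitions give $\eta\le\varepsilon^2$, $\varepsilon\le\eta^{1/D'}$ and

$$nh^d\ge rc\,\varepsilon^{-2},\qquad N_\ell\gtrsim rc\,\varepsilon^{-2},\qquad N_l\ge(1+l)^{-\kappa d}\,2^{ld}\Lambda\varepsilon^{-2}.\tag{6}$$

If $\ell\ge1$, then $n^{-1/2}\le\varepsilon<n^{-2s/d}$. Hence

$$\ell\ge1\quad\Longrightarrow\quad s<d/4\ \text{ and }\ \ell+\log n\lesssim\log(1/\eta).\tag{7}$$

Write $s'=\min(s,1)$. By (6) and (7), each of $\varepsilon$, $\delta_l^{s'}$, $\delta_l/h_l$ and $N_l^{-1/2}$ is bounded by a fixed positive power of $\eta$. So is $h^{\min(\gamma,1)}$ when $\gamma<\infty$.

Each pilot cell count has mean of order $\eta^{-1/2}$. Binomial moment bounds therefore show that the pointwise errors of $\widehat a_i,\widehat b_j,\widehat\theta_{ij}$ are $O(\eta^{1/4}+\eta^{s'/(2d)}+\bar e)$ in every $L^p$, $p<\infty$. Choose $\kappa_0$ so small that these errors, and all the quantities in the preceding paragraph, are $O(\omega^2)$.

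Call a random variable $Y$ *small* if $\|Y\|_{L^p}\le C_p\,\omega$ for every $p<\infty$. If $Y$ is small and $Y'$ is bounded by a constant, splitting on the event $|Y|\le\omega^{1/2}$ gives

$$\|YY'\|_{L^2}\le\omega^{1/2}\|Y'\|_{L^2}+C\eta.\tag{8}$$

### A.1 A general expression for the error at one distance

Let

$$\mathcal K=\operatorname{conv}\{uv^\top:u\in[-1,1]^r,\ v\in[-1,1]^c\}.$$

This set is symmetric. Every $M\in\mathcal K$ has $\|M\|_*\le1$ and entries in $[-1,1]$.

For a random matrix $G$, let $[G]$ denote either $(E\|G\|^2)^{1/2}$ or $\max_{ij}\|G_{ij}\|_{L^2}$. The next lemma holds for both choices. Let $T^*$ be the Taylor polynomial of $\Theta$ at $x_0$ of degree $q$, and put $\operatorname{err}(T)=\max_\nu[T_\nu-T^*_\nu]$.

**Lemma A.1.** *Let $\widetilde T$ be trimmed and computed from earlier parts of the sample. For each $l$ and $\nu$,*

$$T^{(l)}_\nu-T^*_\nu=(h/h_l)^{|\nu|}(M+Z+G),$$

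*where*

1. *$M\in C\delta_l^{2s}\mathcal K$;*
2. *$\max_{ij}EZ_{ij}^2\lesssim rc/N_l$, and $E\|Z\|_{\rm op}\lesssim\{(r+c)/N_l\}^{1/2}$ if $\ell\ge1$;*
3. *$[G]\lesssim h_l^\gamma+\bar e+\omega^{1/2}\operatorname{err}(\widetilde T)+\eta$, where $h_l^\gamma$ is read as zero if $\gamma=\infty$.*

**Proof.** Write $\delta=\delta_l$ and $N=N_l$. Let $E_0$ be expectation given the earlier parts of the sample. Under $E_0$, distinct cubes are independent.

*Step 1: the mean of (3).* Set $Y_B=0$ on unmatched cubes. On $B$ put

$$Q_{ij}(x)=rc\,p_{ij}(x)W_{ij}(x)=\alpha_i(x)\beta_j(x)e^{\Delta_{ij}(x)},$$

where $\alpha_i=e^{a_i-\widehat a_i(x_B)}$ and $\beta_j=e^{b_j-\widehat b_j(x_B)}$. Entrywise,

$$\Delta=T^*-\widetilde T+O(h_l^\gamma+\bar e).\tag{9}$$

Because of truncation and trimming, $\alpha_i-1$, $\beta_j-1$ and $\Delta_{ij}$ are bounded and small. With a dot denoting an average over an index, define the bilinear map

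$$\Psi(Q,Q')_{ij}=\tfrac12\big(Q_{ij}Q'_{\cdot\cdot}+Q_{\cdot\cdot}Q'_{ij}-Q_{i\cdot}Q'_{\cdot j}-Q_{\cdot j}Q'_{i\cdot}\big).$$

Summing (3) over the responses gives

$$E_0Y_B=\pi_B\iint K_B(x,x')f(x)f(x')\,\Psi\{Q(x),Q(x')\},\tag{10}$$

where the integrals use the uniform probability on $B$, and

$$\pi_B=\tfrac12n_0^2|B|^2e^{-n_0P(X\in B)}\asymp n^2\delta^{2d}.$$

*Step 2: the confounding term.* Let $Q^0=\alpha\beta^\top$ and $F=f\alpha_\cdot\beta_\cdot$. Let $A_1$ and $A_2$ be the vector functions $\alpha/\alpha_\cdot$ and $\beta/\beta_\cdot$, each minus its value at $x_B$. Direct multiplication gives

$$f(x)f(x')\Psi\{Q^0(x),Q^0(x')\}=\tfrac12F(x)F(x')\{A_1(x)-A_1(x')\}\{A_2(x)-A_2(x')\}^\top.$$

Write $\Pi^\perp=I-\Pi$. Integrating against $K_B$ yields

$$\begin{aligned}M_B&=\int FA_1A_2^\top\,\Pi F-\int FA_1\,\Pi(FA_2)^\top\\&=\int\Pi^\perp(FA_1)\,\Pi^\perp(FA_2)^\top-\int\Pi^\perp(FA_1A_2^\top)\,\Pi^\perp F .\end{aligned}\tag{11}$$

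There are polynomials $P_0,P_1,P_2$ of degree at most $\lceil s\rceil-1$ such that, entrywise on $B$,

$$F-P_0=O(\delta^{s-s'}),\qquad A_m-P_m=O(\delta^s),\qquad A_m,P_m=O(\delta^{s'})\quad(m=1,2).$$

For $s>1$ take Taylor polynomials, and for $s\le1$ take zero.

It follows that $FA_m-P_0P_m=O(\delta^s)$. Replacing one factor at a time also gives

$$FA_1A_2^\top-P_0P_1P_2^\top\in C\delta^{s+s'}\mathcal K$$

at every point of $B$. The operator $\Pi^\perp$ annihilates these polynomial products, and $\Pi$ has a bounded kernel. Both terms in the last line of (11) therefore lie in $C\delta^{2s}\mathcal K$.

Define $M$ as component $\nu$ of $\widehat HN^{-1}\sum_B\pi_BU(x_B)M_B$, where the sum is over all cubes. Since $\widehat H$ is bounded and $\sum_B\pi_B\asymp N$, assertion 1 follows.

*Step 3: the remainder.* Let $\mathbf 1$ be the matrix of ones. Then $2\Psi(\Delta,\mathbf 1)$ is the double centring of $\Delta$. Consider

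$$\Psi\{Q(x),Q(x')\}-\Psi\{Q^0(x),Q^0(x')\}-\Psi\{\Delta(x)+\Delta(x'),\mathbf 1\}.$$

By bilinearity, its $(i,j)$ entry is an average over $(i',j')$ of a bounded number of terms. Each term is a small variable times one of $\Delta_{ij},\Delta_{ij'},\Delta_{i'j},\Delta_{i'j'}$, evaluated at $x$ or $x'$.

Apply (8), (9) and Minkowski's inequality. The polynomial $T^*-\widetilde T$ is doubly centred, and moving its argument to $x_B$ costs $O(\delta/h)\operatorname{err}(\widetilde T)$. We obtain

$$\Psi\{Q(x),Q(x')\}=\Psi\{Q^0(x),Q^0(x')\}+(T^*-\widetilde T)(x_B)+G_B(x,x'),\tag{12}$$

where $[G_B(x,x')]$ satisfies the bound in assertion 3, uniformly in $B,x,x'$.

Next,

$$\Gamma:=E\widehat\Gamma=N^{-1}\sum_B\pi_B\Big\{\int(\Pi f)^2\Big\}U(x_B)U(x_B)^\top .$$

Here $\int(\Pi f)^2\ge(\int f)^2\ge L^{-2}$. Since $\delta/h_l$ is small, comparison with a Riemann sum shows that $\Gamma\succeq(2/C_0)I$ for a suitable $C_0$. Rosenthal's inequality gives $\widehat\Gamma-\Gamma=O(N^{-1/2})$ in every $L^p$. Thus the entries of $\widehat H\Gamma-I$ are small.

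Let $Z$ be component $\nu$ of $\widehat H(\widehat V-E_0\widehat V)$, and insert (10) and (12) into (4). The second term of (12) contributes $\widehat H\Gamma$ times the coefficients of $T^*-\widetilde T$ in the basis $U$. By (8), replacing $\widehat H\Gamma$ with $I$ costs at most $C\{\omega^{1/2}\operatorname{err}(\widetilde T)+\eta\}$. Collect this error and the contribution of the $G_B$ in $G$. This proves assertion 3. The factor $(h/h_l)^{|\nu|}$ comes from the change of basis.

*Step 4: the noise.* The $(i,j)$ entry of $Y_B$ is $O(rc)$, and it is nonzero with probability $O\{n^2\delta^{2d}/(rc)\}$. Independence gives $EZ_{ij}^2\lesssim rc/N$.

For the operator norm we use Theorem 3.1 of Bandeira and van Handel (2016). If an $r\times c$ matrix has independent $N(0,\sigma_{ij}^2)$ entries, its expected largest singular value is at most a universal constant times

$$\max_i\Big(\sum_j\sigma_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\sigma_{ij}^2\Big)^{1/2}+\max_{ij}\sigma_{ij}\sqrt{\log\min(r,c)}.\tag{13}$$

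Expand the outer product in (3) into four terms. For each term, a cube contributes to $Y_B/(rc)$ a matrix with at most one nonzero entry, and that entry is bounded. Symmetrize the centred sum over cubes with independent standard Gaussian multipliers. Given the data, the resulting matrix has independent Gaussian entries with $\sigma_{ij}^2\lesssim m_{ij}$, where $m_{ij}$ counts the cubes contributing to entry $(i,j)$.

The counts $m_{i+}$, $m_{+j}$ and $m_{ij}$ are sums of independent indicators, with means $O(N/r)$, $O(N/c)$ and $O\{N/(rc)\}$. Such a sum $m$ satisfies $Ee^{m}\le e^{2Em}$. Their expected maxima are therefore bounded by the same orders plus $O(\log n)$. Now (13) gives

$$E\|Z\|_{\rm op}\lesssim\frac{\sqrt{rc}}N\Big\{\Big(\frac Nr+\frac Nc\Big)^{1/2}+\log n\Big\}\lesssim\Big(\frac{r+c}N\Big)^{1/2}+\frac{(r+c)\log n}N .$$

If $\ell\ge1$, then (6) and (7) imply $N\gtrsim(r+c)\log^2n$. This proves assertion 2. $\square$

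### A.2 The upper bounds in Theorem 2.1

**The whole table.** Use $[G]=(E\|G\|^2)^{1/2}$. Fix $\nu$ and write $T_\nu^{(l)}-T_\nu^*=M_l+Z_l+G_l$, absorbing the factor $(h/h_l)^{|\nu|}$ into the three terms. For large $C_1$, Lemma A.1 gives $\|M_{l-1}-M_l\|_*\le\varrho_l$.

We use a standard inequality from nuclear norm estimation (compare Koltchinskii, Lounici and Tsybakov, 2011). Suppose $\|M\|_*\le\varrho_l$ and $P=\operatorname{Proj}_l(M+Z)$. The projection inequality and trace duality give

$$\|P-M\|^2\le\langle Z,P-M\rangle\le2\varrho_l\|Z\|_{\rm op}.$$

Projections are nonexpansive, and $M_\ell+\sum_{l=1}^\ell(M_{l-1}-M_l)=M_0$. Hence (5) satisfies

$$\|T_\nu-T_\nu^*\|\le\|M_0\|+\|Z_\ell\|+\sum_{l=1}^\ell\big(2\varrho_l\|Z_{l-1}-Z_l\|_{\rm op}\big)^{1/2}+2\sum_{l=0}^\ell\|G_l\|.$$

By Lemma A.1 and (6), the first two terms are $O(\varepsilon)$ in $L^2$. The first sum has $L^2$ norm at most

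$$C\varepsilon\sum_{l=1}^{\ell}(1+l)^C\,2^{l(s-d/4)}\lesssim\varepsilon,$$

because $s<d/4$ whenever it is nonempty. For $\gamma<\infty$, the choice of $\kappa$ gives

$$\sum_{l=0}^\ell(h/h_l)^qh_l^\gamma\le\varepsilon\Big\{1+\sum_{l\ge0}(1+l)^{-2}\Big\}.$$

Combining these bounds with (7),

$$\operatorname{err}(T)\lesssim\varepsilon+(1+\ell)^C\bar e+\omega^{1/4}\operatorname{err}(\widetilde T).\tag{14}$$

Each clipping interval contains the corresponding entry of $T^*_\nu$, except with probability $O(\eta^2)$. When it does, clipping cannot increase the error. Double centring increases $[\,\cdot\,]$ by a factor of at most four. Thus (14) also holds after trimming.

Take $J\ge4/\kappa_0$, so that $\omega^{J/4}\le\eta$. The initial error is bounded, so iterating (14) gives

$$\big(E\|\widehat\Theta-\Theta(x_0)\|^2\big)^{1/2}\lesssim\varepsilon+(1+\ell)^C\bar e.\tag{15}$$

With $\bar e=0$, this is the bound for $\mathcal R_{\rm tab}$.

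**One odds ratio.** Use $[G]=\max_{ij}\|G_{ij}\|_{L^2}$ and $\Lambda=rc$. Then $N_0\ge rc\,\varepsilon^{-2}$, $\delta_0^{2s}\le\varepsilon$ and $h_0=h$. Lemma A.1 gives (14) directly for $T=T^{(0)}$. The same iteration bounds the $L^2$ error of every entry by $C\varepsilon$.

**Four cells.** The number $n'$ of observations in the subtable is binomial with mean of order $1/\eta$. It is less than half its mean with probability $O(\eta)=O(\varepsilon_0^2)$. Given $n'$, these observations satisfy Assumptions 2.1 and 2.2 for a $2\times2$ table, with a larger $L$. Apply the preceding bound with $r=c=2$. $\square$

### A.3 The lower bounds in Theorem 2.1

Take $f\equiv1$. We use Assouad's lemma (Tsybakov, 2009, Section 2.7.2) in the following form. Let the sample laws be indexed by sign vectors $\sigma$. Each law may be a mixture of distributions with the common target

$$\Theta_\circ+\sum_j\sigma_j\Theta_j,$$

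where the $\Theta_j$ are orthogonal. If changing one sign changes the law by at most $1/4$ in squared Hellinger distance, then the minimax squared risk is $\gtrsim\sum_j\|\Theta_j\|^2$. With one sign, this is the two-point bound.

Let $g$ be smooth and compactly supported, with $0\le g\le g(0)=1$. For $\gamma=\infty$, take $g\equiv1$ instead. Given $\varepsilon\le1$, put $h=\varepsilon^{1/\gamma}$ and

$$\tau(x)=\lambda\sqrt\varepsilon\,g\{(x-x_0)/h\},\qquad t=\tau^2,$$

where $\lambda$ is a small constant.

**The term $\varepsilon_0$.** Take $\varepsilon=\varepsilon_0$ and divide the table into $\lfloor r/2\rfloor\lfloor c/2\rfloor$ disjoint $2\times2$ blocks. On block $m$, set $rc\,p_{ij}=1+\sigma_m(-1)^{i+j}t$. On any leftover cells, set $rc\,p_{ij}=1$.

Assumption 2.2 holds for small $\lambda$. Changing one sign gives squared Hellinger distance $O\{\lambda^4nh^d\varepsilon^2/(rc)\}=O(\lambda^4)$. It changes that block's log odds ratio by order $\lambda^2\varepsilon$, and $\|\Theta_m\|^2\asymp\lambda^4\varepsilon^2/(rc)$. All three risks are therefore $\gtrsim\varepsilon_0$.

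**Association hidden by the margins.** Let $\Lambda\in\{r+c,rc\}$ and $\varepsilon=(\Lambda/n^2)^{1/D'}$. We may assume $\varepsilon\ge\varepsilon_0$. Then $n^2\varepsilon^{D'}\le rc\le n\varepsilon^D$, so

$$\varepsilon^{1/(2s)}\le n^{-1/d}\le h.$$

Put $\delta=\lambda_1\varepsilon^{1/(2s)}$. The small constant $\lambda_1$ is chosen before $\lambda$.

We use weights whose squares sum to one, and factor the likelihood over clusters of observations. Both devices appear in Aronow and Lopatto (2026). Let $\phi$ be smooth and supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\phi^2(x-z)=1$. For independent uniform signs $\xi_z$, let

$$\zeta(x)=\sum_z\xi_z\,\phi(x/\delta-z).$$

This field is bounded, and $E\zeta^2(x)=1$ for every $x$.

Take $u\in[-1,1]^r$ and $v\in[-1,1]^c$ with zero sums, and let $w$ be the average of $u_i^2v_j^2$. Define

$$\mu=\frac{\tau\zeta}{\{1+wt^2(\zeta^2-1)\}^{1/2}},\qquad rc\,p_{ij}=\frac{(1+\mu u_i)(1+\mu v_j)(1-tu_iv_j)}{1-wt\mu^2}.\tag{16}$$

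These probabilities sum to one. The matrix $\Theta$ is the double centring of $\log(1-tu_iv_j)$, so it does not depend on $\xi$, and $|\theta_{ij}|_\gamma\lesssim\lambda^2$. Since $\delta\le h$, we also have

$$|\log(rc\,p_{ij})|_s\lesssim\lambda\sqrt\varepsilon\,\delta^{-s}=\lambda\lambda_1^{-s}.$$

Thus Assumption 2.2 holds for small $\lambda$.

The numerator in (16) equals

$$1-t\mu^2u_i^2v_j^2+(\mu^2-t)u_iv_j+\mu(u_i+v_j)(1-tu_iv_j).$$

The last term is odd in $\xi$, while the denominator is even. Moreover, $\mu$ was chosen so that

$$\frac{\mu^2-t}{1-wt\mu^2}=t(\zeta^2-1),$$

which has mean zero. Consequently $E_\xi(rc\,p_{ij})=1+O(\lambda^2\varepsilon)$, and **this mean does not depend on the signs of the $v_j$**.

**Lemma A.2.** *Let $v$ and $v'$ have zero sums and satisfy $|v_j|=|v'_j|$ for all $j$. Suppose that, for any $m$ covariate values, the two $\xi$-mixture laws of the responses differ only on a set of uniform probability at most $Cm^2/\Lambda$. Then, for small $\lambda_1$, the two mixture laws of the sample have squared Hellinger distance $O(\lambda^4)$.*

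**Proof.** Condition on the covariates. Observations with $\tau(X)=0$ have uniform responses. Link any two of the others if their supremum distance is at most $2\delta$. Different connected clusters depend on disjoint sets of signs $\xi_z$, so both conditional laws factor over clusters. Clusters of size one have identical laws.

For a cluster of size $m\ge2$, the likelihood relative to the uniform law has the form $E_\xi\prod_{k=1}^m(1+y_k)$, where

$$|y_k|\le C\lambda\sqrt\varepsilon\le\tfrac12,\qquad |E_\xi y_k|\le C\lambda^2\varepsilon.$$

This likelihood is at least $2^{-m}$. Expanding the product shows that it differs from one by at most $C^m\lambda^2\varepsilon$. The cluster therefore contributes at most $C^m\lambda^4\varepsilon^2/\Lambda$ to the squared Hellinger distance.

Counting spanning trees, the expected number of clusters of size $m$ is at most

$$C\,\frac{n^m}{m!}\,m^{m-2}h^d(4\delta)^{d(m-1)}\le Cnh^d(Cn\delta^d)^{m-1}.$$

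Since $n\delta^d\le\lambda_1^d$, the resulting series converges for small $\lambda_1$. Squared Hellinger distance is subadditive over products, so the total is

$$O(\lambda^4\varepsilon^2n^2h^d\delta^d/\Lambda)=O(\lambda^4).\qquad\square$$

**The whole table.** By symmetry assume $c\ge r$. Take $u=(1,-1,1,-1,\dots)$ and $v=(\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\dots)$, each with a final zero if its length is odd.

Changing $\sigma_j$ affects the likelihood only if some observation falls in column $2j-1$ or $2j$. This event has uniform probability at most $2m/c$, so Lemma A.2 applies with $\Lambda=r+c$. We have

$$\log(1-tu_iv_j)=\tfrac12\log(1-t^2u_i^2v_j^2)-\operatorname{artanh}(tu_iv_j).\tag{17}$$

The first term does not depend on $\sigma$. The second is doubly centred. At $x_0$ it has the form $\sum_j\sigma_j\Theta_j$, with disjoint supports and $\|\Theta_j\|^2\asymp\lambda^4\varepsilon^2/c$. Hence $\mathcal R_{\rm tab}\gtrsim\varepsilon$.

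**One odds ratio.** Take $u=(1,-1,0,\dots,0)$ and $v=\pm(1,-1,0,\dots,0)$. The two values of $\log OR_{12,12}(x_0)$ are $\mp4\operatorname{artanh}(\lambda^2\varepsilon)$.

If no observation falls in the first two columns, the likelihoods agree. If none falls in the first two rows, they also agree, by the substitution $\xi\mapsto-\xi$. The remaining responses have uniform probability at most $4m^2/(rc)$. Lemma A.2 applies with $\Lambda=rc$, and gives $\mathcal R_{\rm one}\gtrsim\varepsilon$.

**Four cells.** The case $r=c=2$ is already covered, so by symmetry assume $r>2$. Let $n_1=\lceil8n/(rc)\rceil$. We may assume $(4/n_1^2)^{1/D'}\ge(4/n_1)^{1/D}$, since otherwise the bound $\varepsilon_0$ suffices.

Take $t$ and $\mu$ from the construction (16) for a $2\times2$ table with sample size $n_1$. With $u$ and $v$ as in the preceding case, define an $r\times c$ table by

$$p_{ij}\propto\chi^{u_i^2}(1+\mu u_i)(1+\mu v_j)(1-tu_iv_j),\qquad \chi=\frac{1-2/r}{1-2/r-\{1-4/(rc)\}t\mu^2}.$$

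The factor $\chi$ is a row effect, and $1-2/r\ge1/3$. Assumption 2.2 therefore holds as before.

Direct summation shows that the subtable has probability exactly $4/(rc)$ at every $x$. Its observations thus form a sample from the $2\times2$ construction, with a binomial sample size whose law is the same for all $\xi$ and $v$. With probability at least $1/2$, this size is at most $n_1$. In that case the two mixtures have total variation distance at most $1/2$. Their overall distance is at most $3/4$, and the two-point bound gives

$$\mathcal R_{\rm sub}\gtrsim n_1^{-2/D'}\asymp(rc/n)^{2/D'}.\qquad\square$$

### A.4 Proof of Theorem 4.1

Let $k=\lceil\varepsilon_n^{-1/\beta}\rceil$. For large $n$ we have $2\le k\le\sqrt n$, and

$$(k^2/n)^{1/D}\vee(2k/n^2)^{1/D'}\asymp\varepsilon_n.\tag{18}$$

**Upper bound.** Divide each response into $k$ equal intervals. Let $\theta_{ij}(x)$ be the average of $\theta$ over cell $(i,j)$. Let $a_i$ and $b_j$ be the logarithms of the interval averages of $e^a$ and $e^b$, and move the mean of the $b_j$ into the $a_i$. Then $|a_i|_s,|b_j|_s\lesssim1$, and (2) holds with an additional term of size $\bar e\lesssim k^{-\beta}\le\varepsilon_n$.

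By (15) and (18), the matrix $(\theta_{ij}(x_0))$ is estimated with error $O\{\varepsilon_n(\log n)^C\}$. Treating the estimate as a piecewise constant function adds $O(k^{-\beta})$.

**Lower bound.** Repeat the first and the whole-table constructions of Section A.3 with $r=c=k$, replacing averages by integrals.

For the first term in (18), use the density $1+\sigma_{ij}t\sin(2\pi ky)\sin(2\pi kz)$ on cell $(i,j)$. For the second, use (16) with

$$u(y)=\sin(2\pi y),\qquad v(z)=\sigma_j\sin(2\pi kz)\quad\text{on interval }j.$$

In both cases the $\beta$-Hölder constant of $\theta$ in $(y,z)$ is $O(\lambda^2\varepsilon_nk^\beta)=O(\lambda^2)$. Changing one sign affects a set of responses of measure $k^{-2}$ in the first construction and $k^{-1}$ in the second, so the Hellinger bounds are unchanged.

By the symmetry of the sine, the part of the logarithm that is odd in the signs, as in (17), remains doubly centred. Its pieces have disjoint supports and norms of the same orders as before. Assouad's lemma gives the larger term in (18), which is of order $\varepsilon_n$. $\square$
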